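# SEQUENTIAL MONTE CARLO FOR LINEAR SYSTEMS WHOSE GRAPHS EXCLUDE A MINOR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper determines the cost of estimating one component of the solution of $\mathbf x=\mathbf a+\mathbf H\mathbf x$, when $|\mathbf a|\le1$, the spectral norm of $\mathbf H$ is at most $1-1/\kappa$, and the graph of $\mathbf H$ is planar and known in advance. Nothing is assumed about signs or diagonal dominance. If the degrees are bounded, or if rows and columns can be sampled according to the squares of their elements, an unbiased sequential process attains root-mean-square error $\epsilon$ in $\epsilon^{-2}\kappa^{O(\log\kappa)}$ operations, whatever the number of unknowns. The same bound holds whenever the graph excludes a fixed minor. For large $\kappa$ and small $\epsilon$ it is best possible, apart from the constant in the exponent, already on outerplanar graphs. For general non-singular systems of bounded degree and condition number $\kappa$, at fixed small accuracy, every minor-closed class of graphs falls into one of three cases: the cost is polynomial in $\kappa$, or is $\kappa^{\Theta(\log\kappa)}$, or is exponential in a power of $\kappa$.

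**1. *The cost of one component.*** We consider a system of $N$ real linear equations,

$$\mathbf x=\mathbf a+\mathbf H\mathbf x,\qquad \|\mathbf H\|\le 1-1/\kappa,\quad |\mathbf a|\le1, \tag{1}$$

and ask for one prescribed component $x_i$. Here $|\cdot|$ is the Euclidean length, $\|\cdot\|$ is the spectral norm, and $\kappa\ge2$. Every symmetric positive definite system of condition number $\kappa$ takes this form after scaling. We also consider the general system

$$\mathbf A\mathbf x=\mathbf b,\qquad \|\mathbf A\|\le1,\quad\|\mathbf A^{-1}\|\le\kappa,\quad|\mathbf b|\le1. \tag{2}$$

A matrix *lies on* a graph $G$, with vertices $1,\dots,N$, if its $(i,j)$ element vanishes whenever $i$ and $j$ are distinct and not adjacent. We suppose throughout that $G$ is known in advance. Tables which depend on $G$ and on parameters such as $\kappa$, but not on the elements of the matrix or right-hand side, may thus be prepared without charge.

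An *operation* is an arithmetic operation or comparison on real numbers, the drawing of a uniform random number, a reference to a table, or the reading of one element of the data. For a row or column $\mathbf v$ of $\mathbf H$, we also count it as one operation to obtain $|\mathbf v|$, or to draw $j$ with probability $v_j^2/|\mathbf v|^2$.\* When the degrees of $G$ are bounded, these last two reduce to a bounded number of the others. A process has *accuracy* $\epsilon$, where $0<\epsilon\le1$, if its root-mean-square error is at most $\epsilon$ for every admissible system on $G$. Its *cost* is its greatest mean number of operations.

Halton (**10**, § 9) regarded the ability to find one component, without solving for the rest, as the chief merit of Monte Carlo in linear algebra. His sequential methods gave this up in return for faster convergence, and he closed by considering how it might be recovered. We ask which patterns of non-zero elements allow it for *all* well-conditioned systems, and at what price.

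A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. Planar graphs, graphs on a fixed surface, and graphs of bounded tree-width each exclude some fixed minor. Our main results are these.

(a) If $G$ excludes a fixed minor, then (1) has an unbiased estimator whose variance and cost are bounded independently of $N$, and accuracy $\epsilon$ costs

$$\epsilon^{-2}\kappa^{O(\log\kappa)}. \tag{3}$$

The same holds for (2) if the degrees are also bounded (Theorem 2).

(b) For (1), with $\kappa$ large and $\epsilon$ small, only the constant in the exponent of (3) can be improved, even on outerplanar graphs (Theorem 5).

(c) For (2), with bounded degrees and fixed small accuracy, the minor-closed classes of graphs can be completely classified by cost (Theorem 6).

\* This is the usual length-square sampling; see Tang (**18**).

**2. *Earlier processes.*** The process of von Neumann and Ulam (see Forsythe and Leibler (**7**)) follows a Markov chain from $i$, multiplying a weight by $H_{jk}/p_{jk}$ at each step. After $n$ steps, the mean modulus of the weight is $\sum_j(|\mathbf H|^n)_{ij}$, where $|\mathbf H|$ is the matrix of moduli. No choice of the probabilities $p_{jk}$ alters this. For example, let $\mathbf H=\gamma(\frac23\mathbf J-\mathbf I)$, where $\mathbf J$ is the $3\times3$ matrix of ones. Then $\|\mathbf H\|=\gamma$, while the mean modulus is $(5\gamma/3)^n$. Convergence of the Neumann series is therefore not enough for the process to work.†

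Halton's third sequential method is analysed under a condition which forces the row sums of $|\mathbf H|$ below one. The fast local processes of Andoni, Krauthgamer and Pogrow (**2**) likewise require diagonal dominance.

Without such conditions, one may sum the truncated series over all walks from $i$. With degrees at most $\Delta$, this costs $\Delta^{O(n)}$ for a polynomial of degree $n$ (see Gharibian and Le Gall (**8**)). On unrestricted graphs, exponential behaviour of this kind cannot be avoided; see (**2**) and Montanaro and Shao (**16**). Direct summation is cheap if the balls of $G$ grow polynomially. But balls may grow exponentially in trees, planar graphs and graded meshes, and I know of no earlier bound for general systems on planar graphs which avoids the exponential cost.

Our plan is to cut each walk at its highest vertex, for a suitable ranking of the vertices. The pieces give matrices with few non-zero elements in each column, or in each row. Two stages of pilot sampling carry out nearly all the cancellation within such a matrix, without introducing bias. We repeat this each time the length of the walks is doubled.

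† Lemmas 1 and 2 of (**10**) accordingly need a further hypothesis. See Ji, Mascagni and Li (**13**).

**3. *Two-way samplers.*** Let $\mathbf M$ be a real matrix, not necessarily square. A *sampler* of $\mathbf M$ has a countable set of *trajectories* $\omega$. Each runs from a row index to a column index, and carries numbers $t(\omega)\ne0$, $p(\omega)>0$ and $q(\omega)>0$, with

$$M_{ij}=\sum_{\omega\text{ from }i\text{ to }j}t(\omega). \tag{4}$$

The sampler also has two procedures. A *forward run* from row $i$ produces each trajectory from $i$ with probability $p(\omega)$. A *backward run* from column $j$ produces each trajectory to $j$ with probability $q(\omega)$. With the remaining probability, a run *fails*. A successful run reports the two ends and the two ratios

$$u=t/p,\qquad w=t/q.$$

The numbers $t,p,q$ themselves need not be computed. The sampler has *size* $\beta$ if, for all $i$ and $j$,

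$$\sum_{\omega\text{ from }i}t^2/q\le\beta^2,\qquad\sum_{\omega\text{ to }j}t^2/p\le\beta^2. \tag{5}$$

The sums (4) then converge absolutely, by Cauchy's inequality. The sampler has *cost* $c\ge1$ if every run takes at most $c$ operations on average. Whenever a construction below yields a trajectory with $t=0$, we treat it as a failure.\*

Each row $\mathbf v$ of $\mathbf H$, regarded as a matrix with one row, has a sampler of size $|\mathbf v|$ and bounded cost. It has one trajectory for each $j$ with $v_j\neq0$, and

$$t=v_j,\qquad p=v_j^2/|\mathbf v|^2,\qquad q=1. \tag{6}$$

Columns are treated in the same way.

LEMMA 1. *Let $\mathbf M$ have a sampler of size $\beta$. Make a forward run from $i$, and put $Y_i=ua_j$ if it ends at $j$, and $Y_i=0$ if it fails. Then*

$$\operatorname{mean}(Y_i)=(\mathbf M\mathbf a)_i,\qquad\sum_i\operatorname{mean}(Y_i^2)\le\beta^2|\mathbf a|^2.$$

*Proof.* The first statement follows from (4). The sum in the second equals $\sum_ja_j^2\sum_{\omega\text{ to }j}t^2/p$.

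LEMMA 2. (i) *Transposing a matrix, deleting rows or columns, or replacing them by zeros, preserves the size of a sampler. Multiplication by a scalar multiplies the size by its modulus.*

(ii) *Samplers of $\mathbf M$ and $\mathbf M'$, of sizes $\beta$ and $\beta'$, give one of $\mathbf M\mathbf M'$, of size $\beta\beta'$, which uses at most one run of each.*

(iii) *Samplers of matrices $\mathbf M_k$, of sizes $\beta_k>0$ with $\beta=\sum\beta_k<\infty$, give one of $\sum\mathbf M_k$, of size $\beta$. It chooses $k$ with probability $\beta_k/\beta$ and makes one run of the $k$-th sampler.*

*Proof.* For (i), exchange the two procedures, or treat unwanted trajectories as failures, or rescale $t$. For (ii), take pairs of trajectories, the second starting where the first ends, and multiply their values of $t$, of $p$, and of $q$. Both (4) and (5) follow on summing over one member at a time. In (iii), $p$ and $q$ are multiplied by $\beta_k/\beta$, so that each sum in (5) is at most $\sum\beta_k^2(\beta/\beta_k)=\beta^2$.

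\* Paired forward and backward chains, and their behaviour under sums and products, were used by Stahlke (**17**) to simulate quantum circuits. Condition (5) is a mean-square form of his.

**4. *Sequential refinement.*** The constructions of Lemma 2 take no account of cancellation. The next lemma recovers it for a single vector.†

LEMMA 3. *Let a row vector $\mathbf v$ have a sampler of size $\beta$ and cost $c$. For every integer $K\ge1$, it has a sampler of size $(|\mathbf v|^2+2\beta^2/K)^{1/2}$ and cost $O(K^2c)$.*

*Proof. First stage.* Put $\rho=p/q=w/u$ on trajectories, and $\rho=w=0$ on failures. A new trajectory to $j$ is a sequence $(\omega_1,\dots,\omega_K)$ of possible outcomes of backward runs from $j$, not all failures. The new backward run makes $K$ independent backward runs. Let $q'$ be the probability that it gives the sequence.

The new forward run makes one forward run. If this ends at $j$, it is put in a uniformly chosen position, and the other positions are filled by independent backward runs from $j$. With bars denoting averages over the $K$ positions, the sequence has forward probability $p'=q'\bar\rho$. Define $t'=q'\bar w$. The ratios to be reported are then $\bar w/\bar\rho$ and $\bar w$.

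Write $\operatorname{mean}_j$ for the mean over backward runs from $j$. Since $\operatorname{mean}_j(w)=v_j$, the new sampler satisfies (4). Also

$$\sum t'^2/q'=\sum_j\operatorname{mean}_j(\bar w^2)\le\sum_j\{v_j^2+K^{-1}\operatorname{mean}_j(w^2)\}\le|\mathbf v|^2+\beta^2/K. \tag{7}$$

By Cauchy's inequality, $\bar w^2/\bar\rho\le K^{-1}\sum_kw_k^2/\rho_k$, where $0/0$ is read as $0$. Hence

$$\sum_{\text{to }j}t'^2/p'=\operatorname{mean}_j(\bar w^2/\bar\rho)\le\operatorname{mean}_j(w^2/\rho)=\sum_{\text{to }j}t^2/p\le\beta^2. \tag{8}$$

*Second stage.* We now use the sampler just constructed, and drop the primes. Put $g=uw=t^2/(pq)>0$ on its trajectories, and $g=0$ on failures. A new trajectory is a sequence $(\omega_1,\dots,\omega_K)$ of possible outcomes of forward runs, with a marked position $k$ at which there is no failure. It ends where $\omega_k$ ends.

The new forward run makes $K$ independent forward runs, and marks position $k$ with probability $g_k/(K\bar g)$. It fails if they all fail. The new backward run from $j$ chooses $k$ uniformly, obtains $\omega_k$ by a backward run from $j$, and fills the other positions by independent forward runs. Let $\pi$ be the product of the forward probabilities of the unmarked outcomes. The new probabilities are

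$$p''=\pi\,p(\omega_k)\,\frac{g_k}{K\bar g},\qquad q''=\frac{\pi\,q(\omega_k)}K,$$

and we define $t''=\pi\,t(\omega_k)/K$. Then

$$t''/q''=w_k,\qquad t''^2/(p''q'')=\bar g,$$

so both ratios can be reported.

Summation over $k$ and the unmarked outcomes shows that (4) and the bound (7) are preserved. Finally,

$$\sum_{\text{to }j}t''^2/p''=\sum_{\text{to }j}q''\bar g\le\frac1K\sum_{\text{to }j}qg+\frac{K-1}K\sum pg\le\frac{\beta^2}K+\Big(|\mathbf v|^2+\frac{\beta^2}K\Big),$$

by (8) and (7). This proves the Lemma.

LEMMA 4. *Suppose that $D_{zj}=0$ unless $z$ belongs to a tabulated non-empty list $W(j)$ of at most $s$ indices. If every row of $\mathbf D$ has a sampler of size $\beta$ and cost $c$, then $\mathbf D$ has one of size $\beta\sqrt s$ and cost $O(c+s)$.*

*Proof.* Take the trajectories of all the rows. Discard those from $z$ to $j$ with $z\notin W(j)$, which does not affect (4). A forward run from $z$ uses the sampler of row $z$. A backward run from $j$ chooses $z$ uniformly in $W(j)$, and makes a backward run of that row's sampler. Thus $q$ is divided by at most $s$, and the first sum in (5) is at most $s\beta^2$. The second consists of at most $s$ sums, each at most $\beta^2$.

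† The two stages adapt the pseudo-marginal construction of Andrieu and Roberts (**4**) and the conditional resampling of Andrieu, Doucet and Holenstein (**3**). For the recursive use of such devices, see Lew, Cusumano-Towner and Mansinghka (**15**). What matters here is that together they control both sums in (5), for signed $t$.

**5. *Ranks and the factorization of walks.*** Give each vertex $j$ of $G$ a real *rank* $h(j)$, ties being allowed. Let $W_r(j)$ be the set of vertices $z$ joined to $j$ by a path of at most $r$ edges on which no rank exceeds $h(z)$. In particular, $j\in W_r(j)$. Put

$$s(r)=\max_j|W_r(j)|.$$

The least value of $s(r)$ over rankings without ties is the *weak $r$-colouring number* of Kierstead and Yang (**14**). Van den Heuvel, Ossona de Mendez, Quiroz, Rabinovich and Siebertz (**12**) proved that, if the complete graph on $\nu\ge4$ vertices is not a minor of $G$, there is a ranking with

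$$s(r)\le\binom{r+\nu-2}{\nu-2}(\nu-3)(2r+1)=O(r^{\nu-1}). \tag{9}$$

A *cut-off* is the coordinate projection onto all vertices whose rank is below, or does not exceed, some given number. The identity is a cut-off. Let $\mathbf P_z$ and $\mathbf P'_z$ be the cut-offs onto ranks $\le h(z)$ and $<h(z)$, respectively. For a matrix $\mathbf M$ lying on $G$, define $\mathbf D_0=\mathbf U_0=\mathbf I$ and, for $k\ge1$,

$$\text{row }z\text{ of }\mathbf D_k=\mathbf e_z^{T}(\mathbf P_z\mathbf M\mathbf P_z)^k,\qquad\text{column }z\text{ of }\mathbf U_k=(\mathbf P'_z\mathbf M)^k\mathbf e_z, \tag{10}$$

where $\mathbf e_z$ is a coordinate vector.

LEMMA 5. *The elements $(\mathbf D_k)_{zj}$ and $(\mathbf U_k)_{jz}$ vanish unless $z\in W_k(j)$. For every cut-off $\mathbf P$ and every $k\ge1$,*

$$(\mathbf P\mathbf M\mathbf P)^k=\sum_{l=0}^k\mathbf U_l\,\mathbf P\,\mathbf D_{k-l}. \tag{11}$$

*Proof.* Expand each power as a sum over walks, which may pause at a vertex. The element $(\mathbf D_k)_{zj}$ collects the walks from $z$ to $j$ which never rise above $h(z)$. The element $(\mathbf U_k)_{jz}$ collects those from $j$ to $z$ which stay strictly below $h(z)$ until the last step. This gives the first statement. For (11), cut each walk at the first time $l$ at which it attains its greatest rank. The walk stays among the vertices retained by $\mathbf P$ exactly when its vertex at time $l$ is one of them.

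LEMMA 6. *Let $m\ge1$, $\Lambda\ge1$ and $s\ge s(m)$. Suppose that $\mathbf M$ lies on $G$, that its rows and columns have samplers of size $\Lambda$ and bounded cost, and that*

$$\|(\mathbf P\mathbf M\mathbf P)^k\|\le\Lambda\qquad(1\le k\le m) \tag{12}$$

*for every cut-off $\mathbf P$. Then, for $0\le k\le m$, $\mathbf M^k$ has a sampler of size $4(k+1)\Lambda^4s$ and cost $(2ms\Lambda)^{O(\log 2m)}$.*

*Proof.* All the vectors (10) with $k\le m$ have length at most $\Lambda^2$. For the rows this follows at once from (12). For the columns, write them as $(\mathbf P'_z\mathbf M\mathbf P'_z)^{k-1}\mathbf P'_z\mathbf M\mathbf e_z$.

We show by induction on $n$ that, for $k\le\min(m,2^n)$, every row of $\mathbf D_k$ and every column of $\mathbf U_k$ has a sampler of size $2\Lambda^2$. Let $c_n$ bound their costs. For $n=0$ the assertion follows from the hypothesis and Lemma 2 (i), with $c_0$ bounded.

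Assume it for $n$. By Lemmas 4 and 5, with the lists $W_m(j)$, the matrices $\mathbf D_k$ and $\mathbf U_k$ have samplers of size $2\Lambda^2\sqrt s$ for these $k$. By (11) and Lemma 2, every $(\mathbf P\mathbf M\mathbf P)^k$ with $1\le k\le\min(m,2^n)$ then has a sampler of cost $O(c_n+s+m)$ and size

$$4(k+1)\Lambda^4s\le B,\qquad\text{where }B=4(m+1)\Lambda^4s. \tag{13}$$

Now let $2^n<k\le\min(m,2^{n+1})$, and write $k=k_1+k_2$ with $1\le k_1,k_2\le2^n$. By (10),

$$\mathbf e_z^T\mathbf D_k=(\mathbf e_z^T\mathbf D_{k_1})(\mathbf P_z\mathbf M\mathbf P_z)^{k_2},\qquad\mathbf U_k\mathbf e_z=(\mathbf P'_z\mathbf M\mathbf P'_z)^{k_2}(\mathbf U_{k_1}\mathbf e_z).$$

These vectors therefore have samplers of size $2\Lambda^2B$. Lemma 3, with $K=\lceil3B^2\rceil$, reduces the square of the size to at most $\Lambda^4+\frac83\Lambda^4<4\Lambda^4$. This completes the induction, with

$$c_{n+1}=O\{B^4(c_n+s+m)\}.$$

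Take $n=\lceil\log_2m\rceil$, and use (13) with $\mathbf P=\mathbf I$. The case $k=0$ is trivial, and the Lemma follows.

All these samplers are recursive procedures, called only at the indices which a run happens to reach. Nothing depending on the elements of $\mathbf M$ is computed beforehand.

**6. *The sequential process.*** In Lemma 6 the size exceeds the bound on the norm by a factor involving $s(m)$, instead of one necessarily exponential in $m$. The decay of $\mathbf H^m$ can overcome this factor.

THEOREM 1. *Let $\mathbf H$ in* (1) *lie on $G$, and put $\gamma=1-1/\kappa$. Suppose that, for some ranking and some $m\ge1$,*

$$8(m+1)\,s(m)\,\gamma^m\le1. \tag{14}$$

*Then each $x_i$ has an unbiased estimator $Y_i$, of cost $\{2m\,s(m)\}^{O(\log2m)}$, and*

$$\sum_i\operatorname{var}(Y_i)\le64\,s(m)^2\kappa^4. \tag{15}$$

*Proof.* Write $s=s(m)$. By (6), Lemma 6 applies to $\mathbf M=\mathbf H/\gamma$ with $\Lambda=1$. Hence $\mathbf H^k$ has a sampler of size $4(k+1)s\gamma^k$ for $k\le m$. By (14), that of $\mathbf H^m$ has size $\frac12$. Now

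$$(\mathbf I-\mathbf H)^{-1}=\Big(\sum_{k=0}^{m-1}\mathbf H^k\Big)\Big(\sum_{n=0}^\infty(\mathbf H^m)^n\Big).$$

By Lemma 2, the first factor has a sampler of size $4s\kappa^2$, and the second has one of size $2$. The latter chooses $n$ with probability $2^{-n-1}$, and so makes on average at most one run of the sampler of $\mathbf H^m$. The product has size $8s\kappa^2$ and the stated cost. Lemma 1 completes the proof.

Thus the Monte Carlo rate $\epsilon^{-2}$ holds for every $\kappa$, independently of $N$, on any class of graphs whose weak colouring numbers are uniformly $e^{o(r)}$.

THEOREM 2. *Suppose that the complete graph on $\nu$ vertices is not a minor of $G$. Then, for the system* (1), *an unbiased process attains accuracy $\epsilon$ at cost at most $\epsilon^{-2}\kappa^{C\log\kappa}$, where $C$ depends only on $\nu$. If the degrees of $G$ are at most $\Delta$, the same holds for* (2), *with $C$ depending on $\nu$ and $\Delta$.*

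*Proof.* We may take $\nu\ge4$. By (9), condition (14) holds for some $m=O(\kappa\log\kappa)$. The estimator of Theorem 1 then has cost $\kappa^{O(\log\kappa)}$ and variance $\kappa^{O(1)}$. We average $\lceil\epsilon^{-2}\kappa^{O(1)}\rceil$ independent values.

For (2), put $\mathbf H=\mathbf I-\mathbf A^T\mathbf A$ and $\mathbf a=\mathbf A^T\mathbf b$. This is a system (1), with $\kappa^2$ for $\kappa$, on the graph $G'$ joining vertices at distance at most two in $G$. Each operation on it costs a bounded number of operations on (2).

Let $h'(z)$ be the greatest rank among $z$ and its neighbours in $G$, attained at $z^*$, say. Suppose that $z\in W_r(j)$ for $G'$ and $h'$. Inserting the intermediate vertices, and passing on to $z^*$, gives a walk in $G$ of at most $2r+1$ edges on which no rank $h$ exceeds $h(z^*)$. So $z^*\in W_{2r+1}(j)$ for $G$ and $h$. It follows that $s'(r)\le(\Delta+1)s(2r+1)$, and the preceding argument applies.

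The construction is not confined to inversion.

THEOREM 3. *Let $\mathbf H$ be symmetric and lie on $G$, with $\|\mathbf H\|\le1$, and let $|\mathbf a|\le1$. Let $F$ be a given real polynomial of degree at most $m$, where $m\ge1$, with $|F|\le1$ on $[-1,1]$. Then each component of $F(\mathbf H)\mathbf a$ has an unbiased estimator of variance $\{2m\,s(m)\}^{O(1)}$ and cost $\{2m\,s(m)\}^{O(\log2m)}$.*

*Proof.* Take two copies of $G$, join corresponding vertices, and give them equal ranks. This at most doubles $s(m)$. If $S_k$ are the Chebyshev polynomials of the second kind, with $S_{-1}=0$, then

$$\mathbf M=\begin{pmatrix}2\mathbf H&-\mathbf I\\ \mathbf I&\mathbf 0\end{pmatrix}\quad\text{has}\quad\mathbf M^k=\begin{pmatrix}S_k(\mathbf H)&-S_{k-1}(\mathbf H)\\S_{k-1}(\mathbf H)&-S_{k-2}(\mathbf H)\end{pmatrix}\quad(k\ge1).$$

A cut-off replaces $\mathbf H$ by a principal submatrix, which is again symmetric and of norm at most one. Since $|S_k|\le k+1$ on $[-1,1]$, (12) holds with $\Lambda=2(m+1)$. By (6) and Lemma 2, the rows and columns of $\mathbf M$ have samplers of size $3\le\Lambda$. So Lemma 6 applies.

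Half the sum of the diagonal blocks of $\mathbf M^k$ is $T_k(\mathbf H)$, where $T_k$ is the Chebyshev polynomial of the first kind. Finally, $F=\sum_{k\le m}f_kT_k$ with $|f_k|\le2$. Lemmas 2 and 1 give the Theorem.

**7. *A family of hard systems.*** The exponent $\log\kappa$ arose from repeated doubling. To show that it belongs to the problem, we construct a tree which evaluates nested arithmetic and harmonic means of numbers stored at its leaves. Random fluctuations are introduced either at the arithmetic levels or at the harmonic levels. The choice changes the result appreciably, but is very hard to detect.\*

Fix an integer $n\ge11$, and put

$$\lambda=4^n,\qquad\ell=\lambda^2,\qquad Q=2^{n^2},\qquad R=8Q. \tag{16}$$

A *block* is a complete binary tree of depth $2\ell+\log_2R$. Its vertices at depths $0,2,\dots,2\ell-2$ are called *harmonic*, and its other internal vertices *arithmetic*. Given a bit $\xi$ at its root, the block assigns bits to its leaves as follows, all random choices being independent.

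The root has *state* $0$. The *active* vertices are those at depths $0,2,\dots,2\ell-2$ if $\xi=0$, and those at depths $1,3,\dots,2\ell-1$ if $\xi=1$. An active vertex of state $z$ gives its children the states $z+1$ and $z-1$, in random order. Any other vertex at depth less than $2\ell$ passes its state to both children. A vertex of state $z$ at depth $2\ell$ has $R$ leaves below it. It gives the bit $1$ to a uniformly chosen set of

$$k(z)=\tfrac12R+\tfrac14R\max\{-1,\min(1,z/\lambda)\} \tag{17}$$

of them, and the bit $0$ to the others. Note that $k(z)$ is an integer.

Each of these leaves is now made the root of another block, and so on through $n$ layers of blocks. We obtain a binary tree of depth $L=n(2\ell+\log_2R)=2^{O(n)}$. Denote its root by $o$.

Give each leaf of a block the value $1+{}$(its bit). Give each internal vertex the arithmetic or harmonic mean of its children's values, according to its type. Down to depth $2\ell$, the value depends only on $\xi$, the depth and the state, so that the inactive vertices above that depth have no effect. Put

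$$V=\tfrac32+\zeta,\qquad\zeta=\tfrac14\max\{-1,\min(1,X)\},$$

where $\lambda X$ is a sum of $\ell$ independent random signs. The root of the block receives $\operatorname{mean}(V)=\frac32$ if $\xi=1$. If $\xi=0$, it receives $1/\operatorname{mean}(1/V)=\frac32-\eta$, say.

Since $\min(1,X^2)\ge X^2-\frac14X^4$ and $\operatorname{mean}(X^4)\le3$, we have $\operatorname{mean}(\zeta^2)\ge\frac1{64}$. By the symmetry of $\zeta$,

$$\operatorname{mean}(1/V)=\operatorname{mean}\{\tfrac32/(\tfrac94-\zeta^2)\}\ge\tfrac23(1+\tfrac1{144}).$$

Hence $\frac1{100}\le\eta\le\frac14$. At the root of every block we follow the mean by the *amplification*

$$\alpha\mapsto g\alpha-g_0,\qquad g=1/\eta\le100,\quad g_0=\tfrac32g-2>0. \tag{18}$$

This restores the value $1+\xi$. We have thus assigned *ideal values* $\alpha_v\in[1,2]$ consistently throughout the tree.

To realize these values by a matrix, put $Z=20L\cdot200^n$. We define a quadratic form $E_v$ in the variables at and below each vertex $v$. At a leaf of the whole tree, $E_v=\alpha_vx_v^2$. At a vertex with children $1$ and $2$,

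$$E_v=E_1+E_2+\begin{cases}Z\{(x_1-x_v/\sqrt2)^2+(x_2-x_v/\sqrt2)^2\}&\text{(arithmetic)},\\Z\{x_v-(x_1+x_2)/\sqrt2\}^2&\text{(harmonic)}.\end{cases} \tag{19}$$

At the root of a block, $E_v$ is then replaced by $gE_v-g_0x_v^2$.

Let $\mathbf B$ be the symmetric matrix of $E_o$. It lies on the graph obtained from the tree by joining the two children of each harmonic vertex. This graph is outerplanar, with degrees at most four. Only the diagonal elements of $\mathbf B$ at the leaves depend on the bits.

LEMMA 7. *For every outcome of the construction, the eigenvalues of $\mathbf B$ lie between $2^{-Cn}$ and $2^{Cn}$, where $C$ is an absolute constant. If $\xi$ is the bit at $o$, then*

$$\tfrac9{10}(1+\xi)\le1/(\mathbf B^{-1})_{oo}\le1+\xi. \tag{20}$$

*Proof.* Let $\tilde\alpha_v$ be the minimum of $E_v$ subject to $x_v=1$, and put $\phi(\alpha)=(\alpha^{-1}+Z^{-1})^{-1}$. Minimizing (19) gives

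$$\tfrac12\{\phi(\tilde\alpha_1)+\phi(\tilde\alpha_2)\}\qquad\text{or}\qquad\phi\{2/(\tilde\alpha_1^{-1}+\tilde\alpha_2^{-1})\},$$

respectively, and amplification acts on the minimum by (18).

We show, working upwards, that $(1-\delta)\alpha_v\le\tilde\alpha_v\le\alpha_v$, starting with $\delta=0$ at the leaves. Both means are monotone and homogeneous, and $(1-2/Z)\alpha\le\phi(\alpha)\le\alpha$ for $0<\alpha\le2$. So each level adds at most $2/Z$ to $\delta$. Each amplification multiplies $\delta$ by at most $200$. Throughout, therefore, $\delta\le2L\cdot200^n/Z=\frac1{10}$.

At an amplification, with minima $\tilde\alpha$ before and $\tilde\alpha'$ after, we have $x_v^2\le E_v/\tilde\alpha$. Hence

$$gE_v-g_0x_v^2\ge(\tilde\alpha'/\tilde\alpha)E_v\ge\tfrac14E_v.$$

It follows that $E_o\ge4^{-n}E^*$, where $E^*$ is the form built with $Z=1$, with all leaf values $1$, and without amplification.

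Let $X_d$ be the length of the part of $\mathbf x$ at depth $d$, and let $r_d^2$ be the sum of the squares which (19) adds to $E^*$ at that depth. The triangle inequality gives $X_d\le X_{d+1}+r_d$. Since $E^*=X_L^2+\sum r_d^2$, we get $X_d^2\le(L+1)E^*$. Therefore

$$E_o\ge4^{-n}(L+1)^{-2}|\mathbf x|^2.$$

On the other hand, each row of $\mathbf B$ has at most five non-zero elements, each $O(100^nZ)$. This proves the bounds on the eigenvalues. Finally, $\tilde\alpha_o=1/(\mathbf B^{-1})_{oo}$, which gives (20).

For a set $S$ of leaves and an assignment $y$ of bits to $S$, let $P_\xi(y)$ be the probability of $y$ when the root has bit $\xi$. Put

$$d(S)=\max_y\frac{|P_1(y)-P_0(y)|}{\max\{P_0(y),P_1(y)\}},$$

with $0/0=0$.

LEMMA 8. *For every set $S$ of leaves of the whole tree, $d(S)\le\min(1,|S|/Q)$.*

*Proof.* Clearly $d(S)\le1$, so we may suppose that $1\le|S|\le Q$. Put $\theta=16n^2/\lambda$. As $n\ge11$, we have $\theta\le2^{-n}$, and so $\theta^n\le1/Q$. It is enough to prove that $d(S)\le\theta^r|S|$ in a tree with $r$ layers of blocks. This is trivial for $r=0$, and we use induction.

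Fix $y$. Let $i$ run over those leaves of the top block below which $S$ has a non-empty part $S_i$. Let $\xi_i$ be the bit of $i$, and let $P^i_0,P^i_1$ be the probabilities of the corresponding part of $y$ given that bit. Write $d_i=d(S_i)$, taken in the subtree at $i$.

For a vertex $v$ at depth $2\ell$, let $I_v$ be the set of these $i$ below $v$, and put

$$\Phi_v(k)=\operatorname{mean}_k\Big(\prod_{i\in I_v}P^i_{\xi_i}\Big)\qquad(\tfrac14R\le k\le\tfrac34R).$$

Here the mean is over uniform choices of $k$ ones among the $R$ bits. A uniform choice of $k+1$ ones is obtained by changing a uniformly chosen zero. Hence

$$\Phi_v(k+1)-\Phi_v(k)=\frac1{R-k}\sum_{i\in I_v}\operatorname{mean}_k\Big\{(1-\xi_i)(P^i_1-P^i_0)\prod_{j\in I_v,\,j\ne i}P^j_{\xi_j}\Big\}.$$

Since $|I_v|\le R/8$, each value of $\xi_i$ has conditional probability at least $\frac18$, given the other bits in $I_v$. So $|P^i_1-P^i_0|$ is at most $8d_i$ times the conditional mean of $P^i_{\xi_i}$. It follows that

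$$\Phi_v(k+1)\le\Phi_v(k)\Big\{1+\frac{32}R\sum_{i\in I_v}d_i\Big\}.$$

Exchanging zeros and ones gives the same inequality with $k$ and $k+1$ interchanged. Therefore

$$\Phi_v(k')\le\Phi_v(k)\exp\Big\{\frac{32|k-k'|}R\sum_{i\in I_v}d_i\Big\}. \tag{21}$$

We next couple the states for $\xi=0$ and $\xi=1$. At each vertex call *heavy* the child with more of $S$ below it, breaking ties arbitrarily, and call the other child *light*. The choice made by an active vertex is described by the sign of the increment which it gives to its heavy child. For each vertex at even depth less than $2\ell$, let its sign when $\xi=0$ be the same as the sign chosen by its heavy child when $\xi=1$. Choose the remaining signs independently. Each of the two systems of states has its proper distribution.

If $I_v$ is not empty, the path from the root to $v$ enters a light child at most $\log_2Q=n^2$ times. Divide its steps into $\ell$ consecutive pairs. A pair of heavy steps makes the same contribution to the state of $v$ in both systems. The contributions of any other pair differ by at most $2$. The two states of $v$ thus differ by at most $2n^2$, and, by (17), the two values of $k$ differ by at most $Rn^2/(2\lambda)$.

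Now $P_\xi(y)$ is the mean of $\prod_v\Phi_v(k(z_v))$ over the states $z_v$. By (21), each of $P_0(y)$ and $P_1(y)$ is at most $\exp(\theta\sum_id_i)$ times the other. Hence

$$d(S)\le\theta\sum_id_i\le\theta^r\sum_i|S_i|=\theta^r|S|,$$

and the Lemma follows.

\* Alternating means of this kind are familiar from layered conductors. The use of nesting to obtain a quasi-polynomial lower bound goes back to Bernstein and Vazirani (**5**). The closest earlier result on trees known to me is that of Zhan, Kimmel and Hassidim (**19**), who give a bound $n^{\Omega(\log\log n)}$ for evaluating certain Boolean trees of depth $n$.

**8. *Lower bounds.*** In the systems below, each operation can be answered by disclosing the bit of at most one leaf. This includes the operations of length-square sampling. We may therefore regard a process as examining leaves one after another, each choice depending on the earlier results and on its random numbers.

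Its *record* consists of these random numbers, the leaves examined, and their bits. When the random numbers are fixed, the probability of a possible record is just the probability that the leaves named in it have the stated bits.

THEOREM 4. *There is a constant $c>0$ such that, for all sufficiently large $\kappa$, accuracy $\frac19$ costs at least $\kappa^{c\log\kappa}$ in each of the following cases:*

(i) *the system* (1), *with $\mathbf H$ symmetric, on a certain outerplanar graph with degrees at most four;*

(ii) *the system* (2), *with $\mathbf A$ symmetric, on a certain tree with degrees at most three.*

*Proof.* For (i), put $\mu=2^{Cn}$, $\mathbf H=\mathbf I-\mathbf B/\mu$ and $\mathbf a=\mathbf e_o$. By Lemma 7, this is a system (1) whenever $\kappa\ge2^{2Cn}$, and $x_o=\mu(\mathbf B^{-1})_{oo}$. By (20), the ranges of $x_o$ for $\xi=0$ and $\xi=1$ are at least $\frac49$ apart. By Chebyshev's inequality, a process of accuracy $\frac19$ determines $\xi$ with probability of error at most $\frac14$ in either case. The two distributions of its record are therefore at total variation distance at least $\frac12$.

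Let $\mathscr C$ be its cost. For fixed random numbers, Lemma 8 gives

$$\tfrac12\sum_{\text{records}}|P_1-P_0|\le\tfrac12\sum_{\text{records}}\frac{|S|}Q(P_0+P_1).$$

The average of the right-hand side over the random numbers is at most $\mathscr C/Q$. Hence $\mathscr C\ge\frac12Q=2^{n^2-1}$. Taking $n$ as large as $\kappa$ permits proves (i).

For (ii), write the total contribution of the harmonic squares in (19) to $E_o$ as $|\mathbf F\mathbf x|^2$. The matrix $\mathbf F$ has one row for each harmonic vertex, involving only that vertex and its children, and $\|\mathbf F\|=2^{O(n)}$. Introduce a new variable for each row, and let $\tilde{\mathbf B}$ be the matrix of the form

$$E_o(\mathbf x)-|\mathbf y-\mathbf F\mathbf x|^2.$$

The term $|\mathbf F\mathbf x|^2$ cancels. Each triangle of the graph is thus replaced by a new vertex joined to its three corners, and we obtain a tree with degrees at most three. Moreover,

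$$\tilde{\mathbf B}=\begin{pmatrix}\mathbf I&-\mathbf F^T\\\mathbf 0&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf B&\mathbf 0\\\mathbf 0&-\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&\mathbf 0\\-\mathbf F&\mathbf I\end{pmatrix}.$$

So $\tilde{\mathbf B}$ and its inverse have norms $2^{O(n)}$, and $(\tilde{\mathbf B}^{-1})_{oo}=(\mathbf B^{-1})_{oo}$. Take $\mathbf b=\mathbf e_o$ and $\mathbf A=\tilde{\mathbf B}/\mu$, where now $\mu=2^{O(n)}$ is a fixed bound, at least one, for $\|\tilde{\mathbf B}\|$. The argument for (i) applies unchanged.

The two factors in (3) are needed simultaneously.

THEOREM 5. *There is a constant $c>0$ such that, for all sufficiently large $\kappa$ and all $\epsilon\le\frac1{200}$, there is an outerplanar graph on which accuracy $\epsilon$ for the system* (1) *costs at least $\epsilon^{-2}\kappa^{c\log\kappa}$. This holds even for symmetric $\mathbf H$.*

*Proof.* Take $M$ independent copies of the construction, with roots $1,\dots,M$, root bits $\xi_1,\dots,\xi_M$, and forms $E_1,\dots,E_M$. Join their roots to a new vertex $0$. The graph remains outerplanar. Put

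$$E=\sum_{i=1}^M\{E_i+(x_i-x_0/\sqrt M)^2\}.$$

The added squares total at most $2|\mathbf x|^2$, and $x_0^2\le2\sum_{i=1}^M\{x_i^2+(x_i-x_0/\sqrt M)^2\}$. So the eigenvalues of $E$ lie between $2^{-O(n)}$ and some $\mu=2^{O(n)}$, $\mu\ge1$, independently of $M$. Form a system (1) as before, with $\mathbf a=\mathbf e_0$. Minimizing $E$ shows that its solution has

$$x_0=\mu\Big/\Big(\frac1M\sum_{i=1}^M\psi_i\Big),\qquad\psi_i=\frac{\tilde\alpha_i}{1+\tilde\alpha_i}.$$

By (20), $\psi_i\in[\frac9{19},\frac12]$ if $\xi_i=0$, and $\psi_i\in[\frac9{14},\frac23]$ if $\xi_i=1$.

Put $\tau=100\epsilon\le\frac12$. We compare two hypotheses, under which the $\xi_i$ are independent with means $\frac12$ and $\frac12(1+\tau)$, respectively. As $M\to\infty$, $x_0$ tends in probability to a limit under each, and the two limits differ by at least $\tau/14>7\epsilon$. Choose $M$ so that $x_0$ is within $\frac12\epsilon$ of its limit with probability at least $\frac89$ in both cases.

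A process of accuracy $\epsilon$ is within $3\epsilon$ of $x_0$ with probability at least $\frac89$. It therefore distinguishes the hypotheses with probabilities of error at most $\frac29$. The distributions of its record are at total variation distance at least $\frac12$, and their relative entropy is at least $\frac12$, by Pinsker's inequality.

Suppose that a record shows the bits $y_i$ on the set $S_i$ of leaves of copy $i$. Its likelihood ratio is

$$\prod_i(1+\tau\chi_i),\qquad\chi_i=\frac{P_1(y_i)-P_0(y_i)}{P_1(y_i)+P_0(y_i)}.$$

Under the first hypothesis, $\operatorname{mean}(\chi_i)=0$. Indeed, $1+\tau\chi_i$ is itself the likelihood ratio of the record when only the distribution of $\xi_i$ is changed. By Lemma 8, $\chi_i^2\le d(S_i)^2\le|S_i|/Q$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, a process of cost $\mathscr C$ satisfies

$$\tfrac12\le\operatorname{mean}\Big\{-\sum_i\log(1+\tau\chi_i)\Big\}\le\tau^2\operatorname{mean}\Big(\sum_i\chi_i^2\Big)\le\tau^2\mathscr C/Q.$$

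Thus $\mathscr C\ge2^{n^2}/(2\cdot10^4\epsilon^2)$. Taking $n$ to be a suitable multiple of $\log\kappa$ proves the Theorem.

**9. *Classification and deductions.*** A class of graphs is *minor-closed* if it contains all minors of its members.

THEOREM 6. *Fix a minor-closed class $\mathscr G$, an integer $\Delta\ge4$, and $\epsilon\le\frac19$. Let $\mathscr C(\kappa)$ be the supremum, over graphs in $\mathscr G$ with degrees at most $\Delta$, of the least cost of accuracy $\epsilon$ for one component of* (2). *As $\kappa\to\infty$,*

(i) *if $\mathscr G$ omits some forest, then $\mathscr C(\kappa)\le\kappa^{O(1)}$, and a deterministic process achieves this;*

(ii) *if $\mathscr G$ contains all forests but not all graphs, then $\mathscr C(\kappa)=\kappa^{\Theta(\log\kappa)}$, while deterministic processes need $2^{\Omega(\kappa)}$ operations;*

(iii) *if $\mathscr G$ contains all graphs, then $\mathscr C(\kappa)=\exp(\kappa^{\Theta(1)})$.*

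*Proof.* The series $\sum_k(\mathbf I-\mathbf A^T\mathbf A)^k\mathbf A^T\mathbf b$ gives $x_i$ within $\epsilon$ after $O\{\kappa^2\log(\kappa/\epsilon)\}$ terms. These involve only the ball about $i$ of some radius $r$ of the same order. They can be summed at a cost polynomial in $r$ and the number of vertices of that ball. This proves the upper bound in (iii).

Every forest is a minor of a complete binary tree. So in case (i), $\mathscr G$ omits the complete binary tree of some depth $p_0$. Let $f(p)$ be the greatest number of vertices of a rooted tree, of depth at most $r$ and degrees at most $\Delta$, which contains no descending subdivision of the complete binary tree of depth $p$. Put $f(0)=0$. In such a tree, the vertices whose subtrees contain a subdivision of depth $p-1$ form a path from the root, possibly empty, since two incomparable ones would give a subdivision of depth $p$. Removing this path shows that

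$$f(p)\le(r+1)\{1+\Delta f(p-1)\}.$$

A breadth-first spanning tree of the ball therefore has $O(r^{p_0})$ vertices, which proves (i).

In case (ii), $\mathscr G$ omits some complete graph. The bounds on $\mathscr C(\kappa)$ are then Theorem 2 and Theorem 4 (ii). For the deterministic bound, take a complete binary tree of depth $L$. Let $(\mathbf S\mathbf x)_v=(x_1+x_2)/\sqrt2$ at a vertex with children $1,2$, and let it be zero at a leaf. Since $\|\mathbf S\|\le1$ and $\mathbf S^{L+1}=\mathbf 0$, the matrix $\mathbf A=\frac12(\mathbf I-\mathbf S)$ satisfies (2) with $\kappa=2L+2$. For $\mathbf b$ supported on the leaves, the component at the root is $2^{1-L/2}\sum b_v$. Suppose that a deterministic process, given $\mathbf b=\mathbf 0$, reads $\mathbf b$ at no more than half of the leaves. It then cannot distinguish the two unit vectors which are constant on the unread leaves and zero elsewhere. Their root components differ by at least $2\sqrt2$. Hence at least $2^{L-1}$ operations are needed.

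The lower bound in (iii) is a known reduction, of the type introduced by Harrow, Hassidim and Lloyd (**11**). Let $\mathbf W$ be the orthogonal Walsh–Hadamard matrix of order $2^n$, let $\boldsymbol\Sigma_1,\boldsymbol\Sigma_2$ be diagonal matrices of signs, and put $\Psi=(\mathbf W\boldsymbol\Sigma_2\mathbf W\boldsymbol\Sigma_1\mathbf W)_{11}$. Aaronson and Ambainis (**1**) proved that distinguishing $|\Psi|\le\frac1{100}$ from $\Psi\ge\frac35$, with bounded probability of error, requires the reading of $\Omega(2^{n/2}/n)$ signs.

The product factors into $T=3n+2$ orthogonal matrices $\mathbf O_k$, each with at most two non-zero elements in every row and column. Write the equations $\mathbf x^{(0)}=\mathbf e_1$, $\mathbf x^{(k)}=\mathbf O_k\mathbf x^{(k-1)}$ as $(\mathbf I-\mathbf S)\mathbf x=\mathbf b$. Then $\frac12(\mathbf I-\mathbf S)$ satisfies (2) with $\kappa=2T+2$, on a fixed graph with degrees at most four, and one component of the resulting solution is $2\Psi$. A process of accuracy $\frac19$, stopped after ten times its cost, distinguishes the two cases with bounded probability of error. Hence $\mathscr C(\kappa)\ge2^{\Omega(\kappa)}$, completing the Theorem.

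We end with four observations.

(i) Theorem 1 also covers strongly graded meshes in any fixed dimension $d$, which need not exclude a fixed minor. Suppose that the vertices are centres of disjoint balls in $\mathbb R^d$, of radii $\varrho_j$, and that each edge $jk$ has length at most $C\min(\varrho_j,\varrho_k)$. Rank the vertices by radius. If $z\in W_r(j)$, then $\varrho_j\le\varrho_z\le C^r\varrho_j$, and $z$ is within distance $Cr\varrho_z$ of $j$. A comparison of volumes allows $O(r^d)$ such vertices in each of $O(r)$ dyadic ranges of radii. Thus $s(r)=O(r^{d+1})$, and (3) holds for the system (1).\*

(ii) Halton hoped to combine geometric convergence with the economy of working on one component. By Theorem 5 this is impossible, uniformly in $N$, over all planar systems (1). What sequential sampling does achieve there is to make the ordinary Monte Carlo rate available whatever the signs of the elements.

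(iii) At fixed accuracy and bounded degree, a quantum process can estimate a component of (2) with $\kappa^{O(1)}$ queries; see (**11**) and Gilyén, Su, Low and Wiebe (**9**). By Theorem 6, on graphs known in advance and excluding a fixed minor, the quantum advantage in queries is at most $\kappa^{O(\log\kappa)}$, and an advantage $\kappa^{\Omega(\log\kappa)}$ occurs already on trees.

(iv) The constants in the exponents are large, and no claim is made for the practical efficiency of the process as it stands. The upper bounds use tables of the ranks and of the lists $W_m(j)$. I do not know whether they remain true when the graph itself must be discovered during the sampling.

\* Bounds of this kind for intersection graphs of balls are due to Dvořák, Pekárek, Ueckerdt and Yuditsky (**6**).
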